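# Consistent Density Estimation by Exact Interpolation of the Sample Distribution Function in Two or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A density can be estimated by fitting a distribution function to the sample distribution function at the N data points and differentiating. Magdon-Ismail and Atiya proposed this as a way to avoid choosing a smoothing parameter. We determine what happens when the fit is exact.

In one dimension, exact interpolation is never consistent: the smallest possible L₁ error tends to 2/e. In every fixed dimension d ≥ 2, the exact interpolant closest in Hellinger distance to the standard Gaussian converges in L₁, in probability, to the true density. This holds for every density on R^d, and the estimator has no bandwidth, tolerance, penalty weight or stopping rule.

For d ≥ 2 and densities on the unit cube that are bounded above and away from zero, we also find the price of an exact fit. With probability tending to one, the smallest L₁ error of an interpolant is (log N)^{−1/2}, up to a power of log log N. Under the same assumptions, no interpolant converges in relative entropy, and none supported in the cube converges in L_p for any p > 1.

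**Keywords:** density estimation, distribution function, interpolation, universal consistency, benign overfitting, Riesz product, random variate generation.

## 1 Introduction

Most nonparametric density estimators contain a number that says how far the data should be trusted, such as a kernel width or a penalty weight. Magdon-Ismail and Atiya [13] sought to remove this number by learning the distribution function instead of the density. Their method SIC trains a network on values of the sample distribution function and differentiates the result. In several dimensions, one of their proposals is to take the data themselves as the training inputs.

Their convergence theory is univariate. It also allows a fitting error of order (log log N/N)^{1/2}, which is large enough for the true distribution function to be one of the candidates. This leaves the central question open. Can a fit with *zero* training error give a consistent density, or does the method depend on stopping short of the targets?

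We show that the answer depends on the dimension. Exact fitting always fails on the line, and it can be made to succeed for every density in two or more dimensions.

### 1.1 Existing Techniques and Related Results

Earlier estimators based on the distribution function avoid an exact fit at all the data. Histosplines [23] interpolate at a thinned set of order statistics. Vapnik's residual method [21] and the taut string [4] leave a tolerance. The Hilbert kernel density estimate [6] has no bandwidth and is pointwise consistent, but it is not integrable.

In regression, interpolation is known to be compatible with consistency [5], [1], [8]. The fitted function reaches each noisy target by a narrow spike. This device is unavailable for distribution functions. A narrow spike makes the density negative, and the L₁ norm of its mixed derivative does not shrink with its width.

The closest mathematical work is in discrepancy theory. Altering a small fraction of a uniform sample can reduce the error of its distribution function to a power of log N divided by N [7], [16]. This gives approximate agreement. Recently, Wei [24] in the plane, and Wengiel [25] and Lei [11] in all dimensions, showed that the combinatorial discrepancy of boxes has order (log N)^{d−1/2}. The related small ball problem for the Brownian sheet has also been solved [2], [25].

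Our factor (log N)^{−1/2} reflects the same phenomenon. We use Riesz products, following Halász [9] and Temlyakov [17], with random coefficients; for other uses of random coefficients in this area see [2], [14]. The results just cited concern supremum norms of signed sums. Our problem requires N equations to hold exactly, with a nonnegative solution, under an arbitrary sampling density. We know of no earlier consistency theorem for this problem.

### 1.2 Overview of the New Results

Section 2 defines two exact interpolators. Section 3 states the results: the dichotomy between d = 1 and d ≥ 2, universal consistency of the first interpolator, and nearly matching error bounds for densities bounded above and below on a cube. Section 4 treats random variate generation, and Section 5 discusses what remains open. The main proofs are in the appendix.

## 2 New Density Estimation Techniques

Let $X_1,\dots,X_N$ be independent points of $\mathbf R^d$ with law $P$, density $g$ and distribution function $G$. Inequalities between vectors are coordinatewise. Let $P_N$ be the empirical measure, and put
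$$G_N(x)=\tfrac1N\,\#\{j: X_j\le x\}.$$

**Definition 2.1** An *interpolant* is a probability density $h$ whose distribution function $H$ satisfies
$$H(X_i)=G_N(X_i),\qquad i=1,\dots,N. \tag{1}$$
We write $\Delta_N$ for the minimum of $\|h-g\|_1$ over all interpolants.

The axis-parallel hyperplanes through the data cut $\mathbf R^d$ into $(N+1)^d$ cells, which we take to be products of intervals closed on the right. Condition (1) is a linear condition on the cell masses $p_B=\int_Bh$. Call a probability vector $(p_B)$ *feasible* if it meets this condition. The vector $(P_N(B))$ is feasible, so interpolants exist.

### 2.1 EIC (Exact Interpolation of the Cumulative)

Fix any everywhere positive density $q$, for example the standard Gaussian. It depends neither on $N$ nor on the data. Write $q(B)=\int_Bq$.

1. Form the cells and the targets $G_N(X_i)$.
2. Maximize $\sum_B\sqrt{p_B\,q(B)}$ over feasible vectors.
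3. Output $\hat g_N(x)=p_B\,q(x)/q(B)$ for $x\in B$.

Step 2 maximizes a strictly concave function on a compact polytope, so its solution is unique. By the Cauchy–Schwarz inequality in each cell, $\hat g_N$ maximizes $\int\sqrt{hq}$ over all interpolants. It is therefore the interpolant nearest to $q$ in Hellinger distance.

### 2.2 PIC (Projected Interpolation of the Cumulative)

Given a pilot density estimate $\tilde g_N$, let $\check g_N$ be an interpolant nearest to it in $L_1$. This is a linear program in the cell masses. The triangle inequality gives
$$\|\check g_N-g\|_1\le\Delta_N+2\|\tilde g_N-g\|_1. \tag{2}$$

## 3 Convergence of the Density Estimation Techniques

We first describe the idea. By duality, an obstruction to accurate interpolation is a nonnegative function that is small on the data and large on a set of appreciable probability. It must also be a linear combination of a constant and the indicators of the orthants $\{x\le X_i\}$.

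On the line, such combinations are arbitrary step functions, and obstructions exist. For $d\ge2$, a typical combination oscillates on boxes of many different shapes. These oscillations reinforce one another somewhere, which makes nonnegativity a severe restriction. We show that too few functions survive it to separate the sample from the population.

Throughout, $d$ is fixed and $N\to\infty$.

### 3.1 Convergence to the True Density

**Theorem 3.1 (Dependence on the dimension)** *Let $g$ be any density on $\mathbf R^d$. In probability, $\Delta_N\to2/e$ if $d=1$, and $\Delta_N\to0$ if $d\ge2$.*

PROOF: For $d=1$, condition (1) gives mass $1/N$ to each of the first $N$ cells and mass zero to the last. The true masses are uniform spacings $S_i$, distributed as independent standard exponentials $\xi_i$ divided by their sum. Hence
$$\Delta_N=\sum_{i\le N}|S_i-1/N|+S_{N+1}\to\mathbb E|\xi_1-1|=2/e.$$
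For $d\ge2$, see Appendix B.1. ∎

**Theorem 3.2 (Universal consistency of EIC)** *Let $d\ge2$. For every density $g$ on $\mathbf R^d$ and every fixed positive density $q$, $\|\hat g_N-g\|_1\to0$ in probability.*

PROOF: See Appendix B.1. ∎

**Note 1:** No smoothness, boundedness, moment or support condition is placed on $g$.

**Note 2:** The location of the training inputs matters. Let $g$ be uniform on the unit cube, and interpolate at the $N=m^d$ nodes of $\{1/m,\dots,1\}^d$ instead of at the data. The mass of each grid cell is then forced to equal its sample frequency. The smallest error tends to $\mathbb E|\mathrm{Poisson}(1)-1|=2/e$ in every dimension.

### 3.2 The Rate of Convergence

For the remaining results we assume that, for some $\Lambda$,
$$g\text{ vanishes outside }[0,1]^d,\qquad \Lambda^{-1}\le g\le\Lambda\text{ on }[0,1]^d. \tag{R}$$

**Theorem 3.3 (Upper bound)** *Let $d\ge2$ and assume (R). There is a constant $C_d$ such that, with probability tending to one,*
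$$\Delta_N\le\frac{(\log\log N)^{C_d}}{\sqrt{\log N}}.$$

PROOF: See Appendix B.2. ∎

**Theorem 3.4 (Lower bounds)** *Let $d\ge2$ and assume (R). There is $c=c(d,\Lambda)>0$ such that the following holds with probability tending to one. Every density $h$ with*
$$\max_i|H(X_i)-G_N(X_i)|\le c\,\frac{(\log N)^{d-1}}N \tag{3}$$
*satisfies*
$$\|h-g\|_1\ge\frac c{\sqrt{\log N}},\qquad\int h\log\frac hg\ge c.$$
*If $h$ is also supported in the cube, then $\|h-g\|_p\ge c(d,\Lambda,p)>0$ for each $1<p\le\infty$.*

PROOF: See Appendix B.3. ∎

**Note 3:** Suppose that $g$ satisfies (R) and is Hölder continuous on the cube. A histogram with about $\sqrt N$ equal cubic bins then has polynomially small error. By (2), PIC with this pilot attains the bound of Theorem 3.3, after increasing $C_d$. It is thus optimal among interpolants up to a power of $\log\log N$.

**Note 4:** The leave-one-out targets of [13] differ from $G_N(X_i)$ by at most $1/N$, so Theorem 3.4 applies to them. Under (R), the uniform convergence studied in [13] is impossible for a multivariate density on the cube that fits those targets exactly.

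## 4 Random Variate Generation

When $q$ is the standard Gaussian, EIC also gives a generator.

1. Select a cell $B$ with probability $p_B$.
2. Draw each coordinate independently from the Gaussian restricted to the corresponding side of $B$.

Given the data, the output has density $\hat g_N$. It falls in each orthant $\{x\le X_i\}$ with exactly the observed frequency. For $d\ge2$, Theorem 3.2 shows that its law nevertheless converges to $P$ in total variation, in probability.

## 5 Discussion

In two or more dimensions, the distribution function supplies enough regularization for consistency even when every target is matched. Under (R), the price is a logarithmic rate and the loss of convergence in relative entropy.

The results are asymptotic, and they do not suggest that exact interpolation is competitive at practical sample sizes. We have not proved a rate for EIC itself, nor that a network trained by gradient descent selects a consistent interpolant. The power of $\log\log N$ between Theorems 3.3 and 3.4 also remains open.

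# Appendix: Mathematical Derivations

## A Preliminary Results

From now on $d\ge2$ and $N$ is sufficiently large. An increasing diffeomorphism $\mathbf R\to(0,1)$, applied to each coordinate, preserves (1) and the $L_1$ and Hellinger distances. We may therefore work on the unit cube. Unmarked norms and inner products of functions refer to Lebesgue $L_2$. We write $Pf=\int f\,dP$ and $f\wedge K=\min(f,K)$. Put
$$n=\lfloor\log_2N\rfloor,\qquad T=\lceil(\log n)^2\rceil,\qquad D_k=2^kn^{d-1},\qquad\kappa=n^{2d-2}/N.$$

A quantity is *negligible* if it is $O(n^{-b})$ for every $b$; an example is $2^{-T}$. Constants $c,C$ depend on $d$, and on $\Lambda$ when (R) is assumed. Exponents of $T$ depend only on $d$. Some lemmas will be applied to samples whose size is a fixed multiple of $N$, which changes $n$ and $T$ by bounded amounts.

An inequality on a vector space holds *up to $m$ conditions* if it holds on a subspace of codimension at most $m$. For example, every operator $U$ satisfies
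$$\|Ux\|^2\le m^{-1}\|U\|_{HS}^2\|x\|^2\quad\text{up to $m$ conditions.} \tag{4}$$

### A.1 The Dual Problem

Let $\phi_z(x)=1\{x\le z\}$ and $f_a=\sum_{i=1}^Na_i\phi_{X_i}$. Let $V_X$ be the space of functions $a_0+f_a$, and define the compact convex set
$$\mathcal F_X(v)=\Big\{a_0+f_a:\ a_0+f_a\ge0\text{ everywhere},\ \sum_{i=0}^N|a_i|\le v\Big\}.$$

**Lemma A.1** *Almost surely,*
$$\tfrac12\Delta_N\le\sup\{(P-P_N)(f\wedge1):f\in\mathcal F_X(10N),\ P_Nf\le1\}+\|G_N-G\|_\infty.$$

PROOF: The number $1-\Delta_N/2$ is the maximum of $\sum_B\min(p_B,P(B))$ over feasible $p$. Feasibility means that $p\ge0$ and $\sum_Bp_Bf(B)=P_Nf$ for all $f\in V_X$. The supremum over $p\ge0$ of $\min(p,P(B))-pt$ is $P(B)(1-t)_+$ for $t\ge0$, and is infinite for $t<0$. Linear programming duality therefore gives
$$\tfrac12\Delta_N=\max_{f\in V_X,\ f\ge0}\,[P(f\wedge1)-P_Nf].$$
A maximizer has $P_Nf\le1$. It remains to bound its coefficients.

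The data have no ties in any coordinate. Moving slightly upward from $X_i$ lowers $f$ by $a_i$, so $a_i\le f(X_i)$. Hence $\sum_{i\ge1}(a_i)_+\le N$.

Let $i_k$ index the point with the largest $k$th coordinate. Then $a_0+a_{i_k}=f(X_{i_k})\in[0,N]$. Nonnegativity near the origin gives $\sum_{i\ge0}a_i\ge0$. It follows that $\sum_{i\ne0,i_k}|a_i|\le3N$. If two of the $i_k$ differ, these bounds give $f\in\mathcal F_X(10N)$.

Otherwise one point $X_i$ dominates all the others. Replace $a_i\phi_{X_i}$ by the constant $a_i$. The new function equals $f$ on $\{x\le X_i\}$ and equals $f(X_i)$ elsewhere, so it belongs to $\mathcal F_X(4N)$. The change in $P(f\wedge1)$ is at most $1-G(X_i)\le\|G_N-G\|_\infty$. ∎

The last term in the lemma is $O_P(N^{-1/2})$ [20].

**Lemma A.2** *For $\delta>0$, the set $\mathcal F_X(v)$ can be partitioned into at most $\exp(Cn^{2d+1}v/\delta)$ parts of diameter at most $\delta$ in the supremum norm.*

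PROOF: Treat $a_0$ as the coefficient of the point $X_0=(1,\dots,1)$, and replace coordinates by their ranks. Put $L=n+2$. Each point lies in $L^d$ dyadic boxes of the rank grid, and each upper orthant is a disjoint union of at most $L^d$ such boxes. Thus $f(x)$ is a sum of at most $L^d$ of the numbers $a(R)=\sum_{X_i\in R}a_i$, and $\sum_R|a(R)|\le L^dv$.

Round each $a(R)$ toward zero to a multiple of $\delta/(2L^d)$. Functions with the same rounding differ by at most $\delta$. A rounding is described by an integer vector of $\ell_1$ norm at most $2L^{2d}v/\delta$, in dimension at most $(4N)^d$. Counting these vectors proves the lemma. ∎

### A.2 Haar Functions

In one variable, the function of depth $0$ is the constant $1$. The functions of depth $r\ge1$ are the normalized Haar functions on dyadic intervals of length $2^{1-r}$.

For a *shape* $r\in\{0,1,\dots\}^d$, let $\Psi_r$ be the set of tensor products with these depths. The *level* of $r$ is $|r|=\sum_jr_j$. The supports of the functions in $\Psi_r$ partition the cube into boxes with volume between $2^{-|r|}$ and $2^{d-|r|}$.

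Let $Q_k$ and $Q_{\le k}$ be the orthogonal projections onto level $k$ and onto levels at most $k$. For $k\le2n$, the squares of all basis functions of level at most $k$ sum pointwise to at most $CD_k$. In particular, $Q_{\le k}$ has rank at most $CD_k$.

Let $\alpha_j(x,y)$ be the position of the first binary digit at which $x_j$ and $y_j$ differ. The points $x,y$ share a box of shape $r$ exactly when $r\le\alpha(x,y)$. For fixed $x$,
$$\mathrm{vol}\{y:|\alpha(x,y)|=j\}\le j^{d-1}2^{-j}. \tag{5}$$
Let $m_k(x,y)$ count the shapes $r\le\alpha(x,y)$ of level $k$, and put $t=|\alpha|-k$. Then $m_k=0$ if $t<0$. Otherwise each $r_j$ lies in $[\alpha_j-t,\alpha_j]\cap[0,k]$, and so
$$m_k\le(t+1)\min(t+1,k+1)^{d-2}. \tag{6}$$

If $\psi$ has support $R$, then
$$|\langle\phi_z,\psi\rangle|\le|R|^{1/2}1\{z\in R\}. \tag{7}$$
For $k\le2n$, the remainder $\rho_z^k=\phi_z-Q_{\le k}\phi_z$ satisfies
$$\|\rho_z^k\|^2\le C2^{-k}n^{d-1},\qquad\sup_x|\rho_z^k(x)|\le Cn^{d-1}. \tag{8}$$
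The first bound follows by squaring and summing (7). For the second, fix $r_2,\dots,r_d$. The sum over $r_1$ is a conditional expectation of an indicator, and each other one-variable factor has modulus at most one.

For even $l\in[n-T,n]$, call a shape of level $l$ *balanced* if all its entries are even and at least $l/(2d)$. There are at least $cn^{d-1}$ balanced shapes. Let $\tilde Q_l$ project onto them, and put
$$v(z)=(2^l/n^{d-1})^{1/2}\,\tilde Q_l\phi_z,\qquad v_i=v(X_i).$$
Then
$$\|\tilde Q_lf_a\|^2=\kappa\,\frac N{D_l}\,\Big\|\sum_ia_iv_i\Big\|^2. \tag{9}$$

**Lemma A.3**

*(a) $\|v(z)\|^2\le C$ everywhere, and $\|v(z)\|^2\ge c_0>0$ outside a set of volume $e^{-cn}$.*

*(b) $\int\langle v(z),v(z')\rangle^2dz'\le C/D_l$ for every $z$.*

*(c) Assume (R) and $D_l\le\sqrt n\,N$. For each $j$, we have $\sum_{i\ne j}\langle v_i,v_j\rangle^2\le CN/D_l$ except with negligible probability.*

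PROOF: (a) The upper bound follows from (7). The coefficient in (7) has modulus at least $4^{-d}|R|^{1/2}$ when each $z_j$ lies in the middle half of the corresponding side of $R$. This happens when digits $r_j$ and $r_j+1$ of $z_j$ differ.

For uniform $z$ and even depths, these events are independent fair coins. The number of balanced shapes for which all $d$ events occur has mean at least $cn^{d-1}$. It depends on $O(n)$ coins, and each coin changes it by $O(n^{d-2})$. The bounded differences inequality gives (a).

(b) By (7), $|\langle v(z),v(z')\rangle|\le Cm_l(z,z')/n^{d-1}$. Now use (5) and (6).

(c) Condition on $X_j$. By (5), the probability that $|\alpha(X_i,X_j)|>l+2T$ for some $i\ne j$ is negligible. After discarding such terms, we have independent summands bounded by $C(T/n)^{2d-2}\le1/n$, with total mean at most $\mu=CN/D_l$. Their sum exceeds $2\mu$ with probability at most $e^{-n\mu/3}$. ∎

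### A.3 Nonnegative Functions in a Subspace

For a bounded set $\mathcal C$ in a finite-dimensional Hilbert space, its Gaussian width is $\omega(\mathcal C)=\mathbb E\sup_{f\in\mathcal C}\langle\gamma,f\rangle$, where $\gamma$ is standard Gaussian. Translating $\mathcal C$ does not change its width.

For functions with values in $[0,1]$, the Cauchy–Schwarz inequality gives $\omega(Q_k\mathcal C)\le C\sqrt{D_k}$. The next lemma gains almost a factor $\sqrt n$ inside any subspace of dimension at most $2N$.

**Lemma A.4** *Fix $b>0$. Let $n-T\le k\le n$ and $s\ge1$. Let $\mathcal C$ be a set of nonnegative functions with integrals at most $s$. Suppose that $\mathcal C$ has $L_2$ diameter at most $n^b$ and lies in a subspace $W\subset L_2$ of dimension at most $2N$. Then, for $N\ge N_0(b,d)$,*
$$\omega(Q_k\mathcal C)\le CT^{d+1}s\sqrt{D_k/n}.$$

PROOF: Replace each Gaussian coefficient $\gamma_\psi$ by $\xi_\psi=\gamma_\psi1\{|\gamma_\psi|\le T\}$. This changes the width by at most $Cn^b\sqrt{D_k}\,e^{-T^2/8}$, which is smaller than the asserted bound.

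Divide the shapes of level $k$ into at most $(4T)^{d-1}$ classes according to their entries modulo $4T$. For one class $\mathcal R$, put
$$F_r=\sum_{\psi\in\Psi_r}\xi_\psi\psi,\qquad\lambda=T^{-2}\sqrt{n/D_k}.$$
Define the random function $\chi$ by
$$\prod_{r\in\mathcal R}(1-\lambda F_r)=1-\lambda\sum_{r\in\mathcal R}F_r+\chi.$$
Since $|\lambda F_r|\le1/T$, the product is nonnegative. Integrating it against $f\in\mathcal C$ gives
$$\lambda\sum_{r\in\mathcal R}\langle F_r,f\rangle\le s+\langle\chi,f\rangle. \tag{10}$$

The $F_r$ are independent and centered. Hence $\mathbb E\chi=0$, and
$$\mathbb E\chi(x)\chi(y)=\sum_{\mathcal J\subset\mathcal R,\ |\mathcal J|\ge2}\ \prod_{r\in\mathcal J}\lambda^2\,\mathbb EF_r(x)F_r(y).$$
Each factor has modulus at most $T^{-4}n^{2-d}1\{r\le\alpha(x,y)\}$.

A nonzero term requires two different shapes of $\mathcal R$ below $\alpha$. This forces $t=|\alpha|-k\ge4T$. By (6), the whole sum has modulus at most $\exp(T^{-4}n^{2-d}m_k)\le e^{(t+1)/10}$. Therefore (5) gives
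$$\sup_x\int|\mathbb E\chi(x)\chi(y)|\,dy\le\sum_{t\ge4T}(k+t)^{d-1}2^{-k-t}e^{(t+1)/10}\le Cn^{d-1}2^{-k-3T}.$$

By the Schur test, this also bounds the norm of the covariance operator of $\chi$. The projection of $\chi$ onto $W$ thus has mean squared norm at most $CNn^{d-1}2^{-k-3T}$, which is negligible. For any fixed $f_0\in\mathcal C$, it follows that
$$\mathbb E\sup_{f\in\mathcal C}\langle\chi,f\rangle=\mathbb E\sup_{f\in\mathcal C}\langle\chi,f-f_0\rangle\le1.$$
By (10), each class contributes at most $2s/\lambda$ to the width. Summing over the classes completes the proof. ∎

### A.4 Rademacher Averages

With independent random signs $\varepsilon_j$, let
$$\mathrm{Rad}_X(\mathcal C)=\mathbb E_\varepsilon\sup_{f\in\mathcal C}\frac1N\sum_j\varepsilon_jf(X_j).$$
We use the contraction principle, the comparison of Rademacher and Gaussian averages, and the Sudakov–Fernique inequality [10]. We also use the following standard facts [10], [20].

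- **Sudakov's inequality.** A set $\mathcal C$ has a $\delta$-net of size at most $\exp(C\omega(\mathcal C)^2/\delta^2)$.
- **Dimension bound.** A $[0,1]$-valued class of pseudo-dimension at most $m$ has Rademacher average at most $C\sqrt{m/N}$.
- **Union rule.** A union of at most $e^\ell$ classes with values in $[0,K]$ has average at most the largest individual average plus $CK\sqrt{\ell/N}$.

Let $X'$ be an independent copy of the sample, with empirical measure $P_N'$. Let $Y=(X,X')$, with empirical measure $P_Y$. If a class $\mathcal H_Y$ does not depend on the ordering of $Y$, then randomly exchanging $X_j$ and $X_j'$ gives
$$\mathbb E\sup_{f\in\mathcal H_Y}(P_N'-P_N)f\le4\,\mathbb E\,\mathrm{Rad}_Y(\mathcal H_Y). \tag{11}$$
Since $\mathcal F_X(v)\subset\mathcal F_Y(v)$, this handles the dependence of our classes on the data.

**Lemma A.5** *Let $J$ be a linear map from $V_X$ to a Hilbert space, with $P_Nf^2\le L^2\|Jf\|^2$ up to $m$ conditions. Let $\mathcal C\subset V_X$ be a bounded set of nonnegative functions, and put $\eta=L\,\omega(J\mathcal C)/\sqrt N$.*

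*(a) If $\mathcal C$ has supremum norm diameter at most $\delta$, then $\mathrm{Rad}_X(\mathcal C\wedge K)\le C(\eta+\delta\sqrt{m/N})$ for every $K>0$.*

*(b) Whatever the diameter, $\mathrm{Rad}_X(\mathcal C\wedge1)\le C(\sqrt\eta+\sqrt{m/N})$.*

PROOF: Let $V_0$ be the subspace on which the inequality holds, and let $V_1=\{u:Ju\perp JV_0\}$. Every $f$ can be written as $f_0+f_1$ with $f_i\in V_i$ and $\|Jf_0\|\le\|Jf\|$. Functions in $V_0\cap V_1$ vanish on the sample, so the image $W_1$ of $V_1$ in $L_2(P_N)$ has dimension at most $m$.

Let $\Pi$ project $L_2(P_N)$ onto $W_1^\perp$. Then $\|\Pi f\|_{L_2(P_N)}\le L\|Jf\|$ for every $f\in V_X$. By Sudakov–Fernique, $\omega(\Pi\mathcal C)\le\eta\sqrt N$.

For (a), the component of $\mathcal C$ in $W_1$ has width at most $\delta\sqrt m$. Apply contraction and Gaussian comparison.

For (b), take a $\sqrt\eta$-net of $\Pi\mathcal C$ of size at most $e^{C\eta N}$. Each $f\wedge1$ is within $\sqrt\eta$ of a member of $u+W_1$ clipped to $[0,1]$, for some net point $u$. Each such clipped class has pseudo-dimension at most $m$. Apply the dimension bound and the union rule. ∎

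## B Proofs for the Convergence Theorems

### B.1 Consistency for an Arbitrary Density

We first show that one level of Haar coefficients controls a function on the sample, even after a small part of the space has been removed.

**Lemma B.1** *Let $g$ be any density on the cube, and let $0<\delta<1$. There are constants $L,\tau_0>0$, a set $E$ on which $g\ge1/L$, and levels $l\in[n-T,n]$ with $D_l\le LN$, for which the following holds with probability at least $1-\delta$ when $N$ is large. For every measurable $0\le w\le1$ with $P(1-w)\le\tau_0$,*
$$P_Nf^2\le L^2\|Q_l(fw1_E)\|^2\quad\text{on $V_X$, up to $\delta N$ conditions.}$$

PROOF: Let $\theta=\delta/8$. Choose $\Lambda$ so that $E=\{\Lambda^{-1}\le g\le\Lambda\}$ has $P(E)\ge1-\theta/2$. One condition reduces us to $f=f_a$.

*Upper bound.* Take the largest $k$ for which $Q_{\le k}$ has rank at most $\theta N$. Impose $Q_{\le k}f=0$, so that $f=\sum_ia_i\rho_{X_i}^k$. Also impose $f(X_j)=0$ whenever $X_j\notin E$. With probability tending to one, there are at most $\theta N$ such points.

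By (8), with a constant $C_1$ depending on $\theta$ and $\Lambda$,
$$\sum_i\|\rho_{X_i}^k\|^2\le C_1\kappa N,\qquad\mathbb E\,\frac1N\sum_{i,j}\rho_{X_i}^k(X_j)^2\,1_E(X_j)\le C_1\kappa N.$$
The terms with $i=j$ use the second bound in (8). By Markov's inequality and (4), with probability at least $1-\theta-o(1)$,
$$P_Nf_a^2+\|f_a\|^2\le C_2\kappa|a|^2\quad\text{up to $4\theta N$ conditions.} \tag{12}$$

*Lower bound.* Choose an even $l$ with $C_3N\le D_l\le4C_3N$. Consider the off-diagonal part of the Gram matrix of those $v_i$ with $X_i\in E$. By Lemma A.3(b), its mean squared Hilbert–Schmidt norm is at most $C\Lambda N/C_3$. For large $C_3$, with probability at least $1-\theta$, it has at most $\theta N$ eigenvalues below $-c_0/2$.

Let $E'$ be a finite union of dyadic cubes with $\mathrm{vol}(E\triangle E')\le\zeta$, where $\zeta\le\theta/(4\Lambda)$ is chosen below. Impose $a_i=0$ unless $X_i\in E\cap E'$ and $\|v_i\|^2\ge c_0$. With probability tending to one, this takes at most $\theta N$ conditions. After $\theta N$ further conditions, (9) gives
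$$\|\tilde Q_lf_a\|^2\ge c_1\kappa|a|^2,\qquad c_1=c_0/(8C_3). \tag{13}$$

*Inserting the weight.* For large $N$, every box of balanced shape is contained in $E'$ or disjoint from it. By (7), boxes of the second kind have coefficient zero. Hence $\tilde Q_l(f_a1_{E'})=\tilde Q_lf_a$.

The operator $u\mapsto\tilde Q_l((w1_E-1_{E'})u)$ has squared Hilbert–Schmidt norm at most $CD_l(\zeta+\Lambda\tau_0)$. None of $C_2,C_3,c_1$ depends on $\zeta$ or $\tau_0$. If these last two numbers are small enough, then (4) and (12) give, after $\theta N$ further conditions,
$$\|\tilde Q_l((w1_E-1_{E'})f_a)\|^2\le c_1\kappa|a|^2/4.$$
Together with (13), this yields $\|Q_l(f_aw1_E)\|^2\ge c_1\kappa|a|^2/4$. Combine this with (12). At most $7\theta N+1\le\delta N$ conditions were used. ∎

Lemma A.4 requires a bound on integrals, whereas Lemma A.1 bounds only sample averages. We connect the two by induction on the size of the coefficients. Define
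$$Z_N(\beta,\tau)=\sup\{(P-P_N)(f\wedge1):f\in\mathcal F_X(n^\beta N),\ P_N(f>n^{1/8})\le\tau\}.$$
This number lies in $[0,1]$.

**Lemma B.2** *For every density $g$ and every real $\beta$,*
$$\lim_{\tau\to0}\limsup_{N\to\infty}\mathbb EZ_N(\beta,\tau)=0.$$

PROOF: Let $\beta\le-2d-3$. Lemma A.2 partitions $\mathcal F_Y(n^\beta N)$ into at most $e^{CN/n}$ parts of diameter at most $1/n$. The union rule and (11) prove the assertion in this case. We now assume it for $\beta$ and prove it for $\beta+1/4$.

*Step 1: symmetrization.* For $0<\sigma<1/2$, put
$$\mathcal H_Y=\{f\in\mathcal F_Y(n^{\beta+1/4}N):P_Y(f>n^{1/4})\le\sigma\}.$$
Let $f$ be admissible for $Z_N(\beta+1/4,\tau)$. Then $f/n^{1/4}$ is admissible for $Z_N(\beta,\tau)$, so
$$P(f>n^{1/4})\le P\big((f/n^{1/4})\wedge1\big)\le\tau+n^{-1/8}+Z_N(\beta,\tau)=:p.$$
Given $X$, Markov's inequality shows that $f\notin\mathcal H_Y$ with probability at most $p/\sigma$. Writing $P=\mathbb E_{X'}P_N'$ and using (11), we obtain
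$$\mathbb EZ_N(\beta+\tfrac14,\tau)\le4\,\mathbb E\,\mathrm{Rad}_Y(\mathcal H_Y\wedge1)+\mathbb Ep/\sigma.$$
The last term vanishes as $N\to\infty$ and then $\tau\to0$. It remains to show that
$$\lim_{\sigma\to0}\limsup_{N\to\infty}\mathbb E\,\mathrm{Rad}_Y(\mathcal H_Y\wedge1)=0. \tag{14}$$

*Step 2: a common weight.* Fix $\delta$, and apply Lemma B.1 to the sample $Y$. For $f\in\mathcal H_Y$, the function $f/n^{3/8}$ is admissible for $Z_{2N}(\beta,\sigma)$. Hence
$$P(f>n^{3/8})\le\sigma+n^{-1/8}+Z_{2N}(\beta,\sigma).$$
For small $\sigma$ and large $N$, the right side is at most $\tau_0$ with probability at least $1-\delta$. Work on this event and on the event of Lemma B.1.

The class $\mathcal H_Y$ is the union of the compact convex sets
$$\mathcal C_S=\{f\in\mathcal F_Y(n^{\beta+1/4}N):f\le n^{1/4}\text{ on }Y\setminus S\},\qquad S\subset Y,\ |S|\le2\sigma N.$$
There are at most $\exp(2N\sigma\log(e/\sigma))$ such sets.

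For each $f\in\mathcal C_S$, the weight $w=1\{f\le n^{3/8}\}$ satisfies $P(1-w)\le\tau_0$ and $P(fw)\le n^{3/8}$. The weights $0\le w\le1$ with $P(1-w)\le\tau_0$ form a weakly compact convex subset of $L_2(P)$, and $P(fw)$ is bilinear. The minimax theorem therefore gives a single such weight $w_S$ with
$$P(fw_S)\le n^{3/8}\quad\text{for all }f\in\mathcal C_S.$$
This use of minimax is familiar from Nikishin–Maurey factorization.

*Step 3: counting.* By Lemma A.2, divide $\mathcal C_S$ into at most $e^{CN/n}$ parts of supremum norm diameter at most $n^{|\beta|+2d+3}$. For one part $\mathcal C$, the functions $fw_S1_E$ satisfy the hypotheses of Lemma A.4 with $s=Ln^{3/8}$.

Apply Lemma A.5(b) with $Jf=Q_l(fw_S1_E)$. Here $\eta=O(T^{d+1}n^{-1/8})$, uniformly in $S$ and $\mathcal C$. Thus $\mathrm{Rad}_Y(\mathcal C\wedge1)\le C\sqrt\delta+o(1)$. The union rule gives
$$\limsup_{N\to\infty}\mathbb E\,\mathrm{Rad}_Y(\mathcal H_Y\wedge1)\le2\delta+C\sqrt\delta+C\sqrt{\sigma\log(e/\sigma)}.$$
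Letting $\sigma\to0$ and then $\delta\to0$ proves (14). ∎

**Proof of Theorem 3.1 for $d\ge2$.** For fixed $\tau$ and large $N$, every function in the supremum of Lemma A.1 is admissible for $Z_N(1,\tau)$. Apply Lemma B.2. ∎

**Proof of Theorem 3.2.** Every subsequence has a further subsequence along which $\Delta_N\to0$ almost surely. Fix an outcome for which this holds, $G_N\to G$ uniformly, and the infinite sample is dense in the support of $P$. It suffices to prove convergence along this subsequence.

We first prove weak convergence. Let $\nu$ be a weak limit point of the measures $\hat g_N\,dx$ on the closed cube. Let $E$ be the support of $P$, with the countably many axis-parallel hyperplanes of positive $\nu$-mass removed. Each $x\in E$ is a limit of data points, so (1) shows that the distribution function of $\nu$ equals $G$ on $E$.

Let $x$ be a Lebesgue density point of $E$. For all small $r$, there is $y\in x+[0,r]^d$ such that all $2^d$ vertices of $y+(0,r]^d$ lie in $E$. The measures $\nu$ and $P$ give this cube the same mass. By differentiation of measures, the absolutely continuous part of $\nu$ has density $g$ almost everywhere on $E$. Hence $\nu\ge P$, and so $\nu=P$.

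We now pass to strong convergence, using strict concavity in the spirit of [22]. Comparison with an interpolant nearest to $g$ gives
$$\int\sqrt{\hat g_Nq}\ge\int\sqrt{gq}-\sqrt{\Delta_N}.$$
Let $u$ be a weak $L_2$ limit point of $\sqrt{\hat g_N}$. For continuous $\varphi\ge0$, lower semicontinuity gives $\int u^2\varphi\le\int g\varphi$. Thus $u\le\sqrt g$.

On the other hand, $\int u\sqrt q\ge\int\sqrt{gq}$. Since $q>0$, we have $u=\sqrt g$. All these square roots have norm one, so the convergence is strong in $L_2$. This implies $\|\hat g_N-g\|_1\to0$. ∎

### B.2 The Upper Bound on the Rate

Assume (R). We need a version of Lemma B.1 with far fewer exceptional conditions. Say that a random collection has *few* members if its expected size, divided by $N$, is negligible.

**Lemma B.3** *Let $x_j$ be at most $N$ independent random vectors in a finite-dimensional space, with $\|x_j\|^2\le b$ and $\sum_j\mathbb Ex_jx_j^*\preceq bI$. Then $\mathbf S=\sum_jx_jx_j^*$ has few eigenvalues above $Tb$.*

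PROOF: The matrix Chernoff bound [19, Lemmas 3.4 and 5.8] gives
$$\mathbb E\,\mathrm{tr}\,e^{\mathbf S/b}\le\mathrm{tr}\,e^{(e-1)\mathbb E\mathbf S/b}.$$
Since $e^{(e-1)t}-1\le5t$ on $[0,1]$, we have $\mathbb E\,\mathrm{tr}(e^{\mathbf S/b}-I)\le5N$. The expected number of eigenvalues above $Tb$ is therefore at most $5N/(e^T-1)$. ∎

**Lemma B.4** *Let $k\le n+T$, and let $Q$ project onto any set of shapes of level $k$. The operator $\int(Q\phi_z)(Q\phi_z)^*\,dP(z)$ has few eigenvalues above $CT^{d-1}4^{-k}$.*

PROOF: Since $g\le\Lambda$, we may replace $P$ by Lebesgue measure. The nonzero eigenvalues are then those of the kernel $\mathcal K(z,z')=\langle Q\phi_z,Q\phi_{z'}\rangle$.

Let $\mathcal A$ be the sum, over $|r|=k$, of the operators that average over the boxes of shape $r$. By (7), $|\mathcal K(z,z')|\le4^{d-k}\mathcal A(z,z')$.

The Haar basis diagonalizes $\mathcal A$. A function of level $k-u$ has eigenvalue at most $(u+1)^{d-1}$, and functions of level above $k$ have eigenvalue zero. Writing traces as cyclic integrals of kernels, we obtain
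$$\mathrm{tr}(4^{k-d}\mathcal K)^{2T}\le\mathrm{tr}\,\mathcal A^{2T}\le CD_k\sum_{u\ge0}2^{-u}(u+1)^{2T(d-1)}\le D_k(CT^{d-1})^{2T}.$$
After increasing $C$, at most $D_ke^{-2T}$ eigenvalues exceed the stated bound. Finally, $D_k\le N2^Tn^{d-1}$. ∎

**Lemma B.5** *Let $l$ be the least even integer with $D_l\ge T^{d+3}N$, and put $J=\sum_{k=n-T}^lQ_k$. Then $P_Nf^2\le T^C\|Jf\|^2$ on $V_X$, up to few conditions.*

PROOF: For large $N$ we have $n-T\le l\le n$ and $D_l\le4T^{d+3}N$. Few conditions reduce us to $f=f_a$ with no component of level below $n-T$.

*Step 1: the coefficients.* We show that
$$\kappa|a|^2\le T^C\|Q_lf_a\|^2\quad\text{up to few conditions.} \tag{15}$$
Let $\mathbf A$ be the Gram matrix of the $v_i$ with its diagonal set to zero. By (9) and Lemma A.3(a), it suffices to show that $\mathbf A$ has few singular values above $c_0/2$. We use decoupling, as in [18].

By Lemma B.4, there is a deterministic projection $\Pi$, removing few dimensions from the range of $\tilde Q_l$, such that
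$$\mathbb E(\Pi v_i)(\Pi v_i)^*\preceq(CT^{d-1}/D_l)I.$$
Fix a set $S$ of indices, and define $Uu=(\langle v_i,u\rangle)_{i\in S}$. By Lemma B.3, $U\Pi$ has few squared singular values above $CT$.

Let $\pi$ be the orthogonal projection in $\mathbf R^S$ that removes the corresponding left singular vectors and the range of $U(I-\Pi)$. It depends only on $(X_i)_{i\in S}$. It satisfies $\pi U=\pi U\Pi$ and $\|\pi U\|^2\le CT$.

Given these points, the vectors
$$y_j=\pi Uv_j\,1\{|Uv_j|^2\le T^{-2}\},\qquad j\notin S,$$
are independent. Their squared norms are at most $T^{-2}$, and
$$\sum_j\mathbb Ey_jy_j^*\preceq(CNT^d/D_l)I\preceq T^{-2}I.$$
By Lemma B.3, the matrix with columns $y_j$ has few squared singular values above $1/T$.

Let $\mathbf A^S$ retain the entries of $\mathbf A$ in $S\times S^c$, with zeros elsewhere. Its nonzero block has columns $Uv_j$. The projection $\pi$ removes few dimensions, and Lemma A.3(c) shows that few columns were truncated. Hence $\mathbf A^S$ has few singular values above $c_0/16$, uniformly in $S$. Denote their number by $\nu_S$.

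Now choose $S$ uniformly at random, so that $\mathbf A=4\mathbb E_S\mathbf A^S$. Let $\Phi(\mathbf A)=\sum_i(\sigma_i(\mathbf A)-c_0/4)_+$, where the $\sigma_i$ are the singular values. This is the nuclear norm distance to an operator norm ball, so it is convex. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E\Phi(\mathbf A)\le\mathbb E\Phi(4\mathbf A^S)\le4\big(\mathbb E\nu_S\cdot\mathbb E\|\mathbf A\|_{HS}^2\big)^{1/2}.$$
Lemma A.3(b) gives $\mathbb E\|\mathbf A\|_{HS}^2\le N$. Thus $\mathbb E\Phi(\mathbf A)/N$ is negligible, which proves (15).

*Step 2: the middle levels.* Let $n-T\le k\le n+T$. Apply Lemma B.3 to the vectors of level-$k$ Haar values at the points $X_j$, with $b=C(D_k+N)$. Up to few conditions,
$$P_N(Q_kf)^2\le CT(1+D_k/N)\|Q_kf\|^2. \tag{16}$$
For $k\le l$, the right side is at most $T^C\|Jf\|^2$.

For $k>l$, require $Q_kf$ to be orthogonal to the exceptional eigenvectors in Lemma B.4. Project those directions out of the vectors $Q_k\phi_{X_i}$. Since $D_k\ge N$, Lemma B.3 applies to the projected vectors with $b=CT^{d-1}2^{-k}n^{d-1}$. Up to few conditions,
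$$\|Q_kf_a\|^2\le CT^d2^{-k}n^{d-1}|a|^2.$$
The right side of (16) is then at most $T^C\kappa|a|^2$.

*Step 3: the remainder.* The map $a\mapsto f_a-Q_{\le n+T}f_a\in L_2(P_N)$ has matrix entries $N^{-1/2}\rho_{X_i}^{n+T}(X_j)$. By (8), its diagonal part has squared norm at most $C\kappa$. Its off-diagonal part has mean squared Hilbert–Schmidt norm at most $Cn^{d-1}2^{-T}$, and so has few squared singular values above $\kappa$.

Add the $2T+2$ components from Steps 2 and 3, and use (15). ∎

**Lemma B.6** *Let $K=n^b$ for a fixed $b\ge0$, let $K'=K^2n^{2d+2}$, and let $s\ge1$. Then*
$$\mathbb E\sup\{(P-P_N)(f\wedge K):f\in\mathcal F_X(10N),\ P(f\wedge K')\le s\}\le T^Cs/\sqrt n.$$

PROOF: By (11), it suffices to bound the expected Rademacher average of the corresponding class for $Y$. By Lemma A.2, divide that class into at most $\exp(CNn^{2d+1}/K')$ parts of supremum norm diameter at most $K'/2$. The union rule costs $CK(n^{2d+1}/K')^{1/2}=C/\sqrt n$.

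In one part $\mathcal C$, fix $f_0$ and put $f^*=f-(f_0-K'/2)_+$. Then $0\le f^*\le f\wedge K'$, so $\int f^*\le\Lambda s$. The functions $f^*$ form a translate of $\mathcal C$.

Apply Lemma A.4 to this translate at each of the at most $T+1$ levels in the map $J$ of Lemma B.5. We obtain $\omega(J\mathcal C)\le T^Cs\sqrt{N/n}$. Lemmas A.5(a) and B.5 now give
$$\mathrm{Rad}_Y(\mathcal C\wedge K)\le T^Cs/\sqrt n+CK'\sqrt{m/N}.$$
Here $m$ is the number of conditions in Lemma B.5, which is the same for every part. The last term has negligible expectation. ∎

To start the iteration we need a crude bound, similar in spirit to [7], [16].

**Lemma B.7** *With probability tending to one, every $f\in\mathcal F_X(10N)$ satisfies $Pf\le2P_Nf+Cn^{d+1}$.*

PROOF: Take the largest $k$ with $D_k\le N/n^2$. Put $\varphi=\sum_\psi((P-P_N)\psi)\psi$, summed over levels at most $k$. The kernel of $Q_{\le k}$ is bounded by $CD_k$, and so is its squared $L_2$ norm in either variable.

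Bernstein's inequality and a union bound over at most $N^d$ dyadic cells give $\|\varphi\|_\infty\le1/(2\Lambda)$ with probability tending to one. On this event, for $f\ge0$,
$$(P-P_N)Q_{\le k}f=\int\varphi f\le\tfrac12Pf.$$

By (8), $P(\rho_z^k)^2\le Cn^{2d}/N$ and $|\rho_z^k|\le Cn^{d-1}$. Apply Bernstein's inequality conditionally on $X_i$, and bound the $i$th summand separately. With probability tending to one,
$$\max_i|(P-P_N)\rho_{X_i}^k|\le Cn^{d+1}/N.$$
Since $f-Q_{\le k}f=\sum_ia_i\rho_{X_i}^k$ and $\sum_i|a_i|\le10N$, the lemma follows. ∎

**Proof of Theorem 3.3.** Put $K_0=1$. For $1\le j\le4d+6$, put
$$K_j=K_{j-1}^2n^{2d+2},\qquad s_j=2n^{(j-1)/4}.$$
By Lemma B.6 and Markov's inequality, the following holds with probability tending to one, for all these $j$ and all $f\in\mathcal F_X(10N)$:
$$P(f\wedge K_j)\le s_j\quad\Longrightarrow\quad(P-P_N)(f\wedge K_{j-1})\le T^{C+1}s_j/\sqrt n. \tag{17}$$

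Suppose that $P_Nf\le1$. Lemma B.7 gives the premise of (17) for $j=4d+6$. If the premise holds for some $j\ge2$, then
$$P(f\wedge K_{j-1})\le1+T^{C+1}s_j/\sqrt n\le s_{j-1},$$
so it holds for $j-1$. At $j=1$ we obtain $(P-P_N)(f\wedge1)\le2T^{C+1}/\sqrt n$. Lemma A.1 completes the proof. ∎

### B.3 The Lower Bounds

**Proof of Theorem 3.4.** Let $M=2\lfloor\epsilon N/2\rfloor$, where $\epsilon$ is a small constant chosen below. In this proof, $f_a=\sum_{i\le M}a_i\phi_{X_i}$. For a large constant $C_*$, define the symmetric class
$$\mathcal T=\Big\{f_a:\ \|f_a\|_\infty\le C_*\sqrt n,\quad Pe^{f_a^2/4}\le C_*,\quad\sum_i|a_i|\le C_*N/n^{d-1}\Big\}.$$
We show that $\Xi=\sup_{f\in\mathcal T}(P_N-P)f$ exceeds a positive constant with probability tending to one.

*Step 1: a lower bound on variances.* Apply Lemma A.3 to the first $M$ points, with $C_1M\le D_l\le4C_1M$. With probability tending to one, all but $o(M)$ indices $j$ satisfy $\|v_j\|^2\ge c_0$ and $\sum_{i\ne j}\langle v_i,v_j\rangle^2\le C/C_1$.

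For large $C_1$, the off-diagonal Gram matrix on these indices has at most $M/8$ eigenvalues below $-c_0/2$. By (9),
$$\mathrm{Var}_Pf_a\ge\Lambda^{-1}\|\tilde Q_lf_a\|^2\ge c\,n^{2d-2}|a|^2/M\quad\text{up to $M/4$ conditions.} \tag{18}$$
Condition on $X_1,\dots,X_M$ for which (18) holds.

*Step 2: a bounded feature map.* We combine Nikolov's reduction to prefix sums [15] with a Gaussian walk of the kind used in [12], [3].

Order the $M$ points by decreasing first coordinate. Apply the dyadic decomposition of Lemma A.2 to the other $d-1$ coordinates. Let $b_i$ be the normalized indicator vector of the boxes containing $X_i$. There are vectors $u(x)$, with $|u(x)|\le Cn^{d-1}$, such that
$$f_a(x)=\Big\langle u(x),\sum_{i\le k(x)}a_ib_i\Big\rangle.$$
Here $k(x)$ counts the points whose first coordinate is at least $x_1$.

Let $w_0$ be a standard Gaussian vector, and let the $\gamma_i$ be further independent standard Gaussians. Set
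$$a_i=\gamma_i-\langle w_{i-1},b_i\rangle,\qquad w_i=w_{i-1}+a_ib_i.$$
Each step resamples the component along $b_i$, so every $w_i$ is standard Gaussian. The prefix sums equal $w_k-w_0$. Hence $\mathbb Ef_a(x)^2\le Cn^{2d-2}$ for every $x$.

The covariance matrix $\Sigma$ of $a$ has diagonal entries $2$. Its determinant is at least $1$, because each $a_i$ has conditional variance at least $1$ given its predecessors. By the arithmetic-geometric mean inequality, at least $M/2$ of its eigenvalues are at least $1/4$.

Define $\varphi(x)=c\,n^{1-d}\Sigma^{1/2}(\phi_{X_i}(x))_{i\le M}$, with $c$ chosen so that $|\varphi(x)|\le1$. By (18), $\Gamma=\mathrm{Cov}_P\,\varphi$ has at least $M/4$ eigenvalues that are at least $c_2/M$. The constant $c_2$ does not depend on $\epsilon$.

*Step 3: correlation with the remaining data.* For $M<j\le N$, let $X_j'$ be independent copies of $X_j$. Let $\mathbf Y$ have rows $\varphi(X_j)-\varphi(X_j')$. These have norm at most $2$, so
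$$\mathbb E\big\|(N-M)^{-1}\mathbf Y^*\mathbf Y-2\Gamma\big\|_{HS}^2\le16/(N-M).$$

Choose $\epsilon$ small in terms of $c_2$. By Markov's inequality and the Hoffman–Wielandt inequality, with probability at least $1/2$, the matrix $(N-M)^{-1}\mathbf Y^*\mathbf Y$ has at least $M/8$ eigenvalues that are at least $c_2/M$. On this event the nuclear norm of $\mathbf Y$ is at least $c_3N$.

Write the polar decomposition as $\mathbf Y=U|\mathbf Y|$. For a vector $\varepsilon$ of independent signs, put $f=\langle U^*\varepsilon,\varphi\rangle$. Then
$$\sum_{j>M}\varepsilon_j\big(f(X_j)-f(X_j')\big)=\varepsilon^*U|\mathbf Y|U^*\varepsilon.$$
This nonnegative quadratic form has mean at least $c_3N$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $c_3N/2$ with probability at least $1/12$.

Each $f(x)$ is a sum of random signs whose coefficient vector has norm at most one, and $f$ takes at most $(M+1)^d$ values. Thus $\mathbb E_\varepsilon\|f\|_\infty\le C\sqrt n$ and $\mathbb E_\varepsilon Pe^{f^2/4}\le C$. Since $\Sigma_{ii}=2$, the coefficients of $f$ satisfy $\mathbb E_\varepsilon\sum_i|a_i|\le CN/n^{d-1}$. For large $C_*$, therefore, $f\in\mathcal T$ with probability at least $23/24$.

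The class $\mathcal T$ is symmetric and is fixed by our conditioning. Comparing the two samples, which share their first $M$ points, gives
$$2\,\mathbb E\,\Xi\ge\mathbb E\sup_{f\in\mathcal T}\frac1N\sum_{j>M}\varepsilon_j\big(f(X_j)-f(X_j')\big)\ge c_3/96.$$
Changing one $X_j$ with $j>M$ changes $\Xi$ by at most $2C_*\sqrt n/N$. By the bounded differences inequality, there is $c_4>0$ such that, with probability tending to one, some $f\in\mathcal T$ has $(P_N-P)f\ge2c_4$.

*Step 4: conclusion.* Let $h$ satisfy (3) with a sufficiently small constant. The bound on the coefficients gives $|\int fh-P_Nf|\le c_4$, so $\int f(h-g)\ge c_4$. Therefore
$$\|h-g\|_1\ge\frac{c_4}{C_*\sqrt n}.$$

Since $Pe^{f^2/4}\le C_*$, we have $\log Pe^{t(f-Pf)}\le Ct^2$ for $0\le t\le1$. The variational formula for relative entropy gives
$$\int h\log\frac hg\ge\sup_{0\le t\le1}(c_4t-Ct^2)\ge c.$$

Finally, $t\log t-t+1\le C_p|t-1|^p$ for $t\ge0$ and $1<p\le2$. If $h$ is supported in the cube, (R) then gives $\int h\log(h/g)\le C_{p,\Lambda}\|h-g\|_p^p$. This proves the $L_p$ bound for $p\le2$. Monotonicity of norms on the cube gives it for $p>2$. ∎
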